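# Learning $t$-doped stabilizer states with small measurement circuits: the optimal tradeoff between copies and gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** States prepared by Clifford circuits with $t=O(\log n)$ non-Clifford gates can be learned efficiently from single-copy measurements. The known algorithms, however, use either at least quadratically many copies or measurement circuits of nearly quadratic size. We determine how these two costs trade against each other. For every $g$ between $2n$ and $n^2/\log n$, we give a polynomial-time algorithm that applies at most $g$ two-qubit Clifford gates to each copy and uses $O(4^tn^3/(g\log n))$ copies at constant accuracy. We also prove that every adaptive algorithm with such measurements needs $\Omega(n^3/(g\log n))$ copies, already for $t=0$. For fixed $t$, the bounds agree up to a constant factor over the whole range of $g$.

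## 1 Introduction

Quantum state tomography asks for a classical description of an unknown state, given independent copies of it. For general $n$-qubit states, exponentially many copies are needed [1, 2], so efficient algorithms must exploit structure.

Stabilizer states are the standard example. They can be learned from $O(n)$ copies with joint measurements and from $O(n^2)$ copies with single-copy measurements [3, 4]. Following Lai and Cheng [5], several works [6, 7, 8] used two-copy measurements to learn *$t$-doped stabilizer states*, the outputs of Clifford circuits with at most $t$ single-qubit non-Clifford gates.

Chia, Lai and Lin [9], and independently Grewal et al. [10], removed the need for joint measurements. The main theorem of [9] reaches trace distance $\epsilon$ with $O(4^tn^2+16^tn^2/\epsilon^8)$ copies. It measures in uniformly random stabilizer bases, which cost $\Theta(n^2/\log n)$ two-qubit gates each [15].

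Later work reduced one cost or the other. Cho and Kim [12] and Cho, Oh and Kim [13] replaced the random bases by shallow circuits, but did not go below $n^2$ copies, which is the limit for nonadaptive measurements [11]. Bittel et al. [14] used adaptivity to reach $O(4^tn)$ copies at constant accuracy, but their measurement grows into a general Clifford circuit.

This leaves the following question: how many copies are needed if only $g$ two-qubit gates may be applied to each one?

We call an algorithm a *$g$-gate learner* if it treats each copy as follows. From the earlier outcomes it chooses a Clifford circuit with at most $g$ two-qubit gates, applies it, and measures all qubits in the computational basis. Gates may act on any pair of qubits, and single-qubit Clifford gates are free.

Our main theorem (Theorem 8) gives, for $t=O(\log n)$ and $2n\le g\le n^2/\log n$, a polynomial-time $g$-gate learner with failure probability $\delta$ that uses
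$$O\!\left(\frac{4^tn^2}{g\log n}\Big(n+\frac{(t+1)\log(n/\delta)}{\epsilon^2}\Big)\right)\tag{1}$$
copies. For $g=2n$ and $\delta=2^{-n}$ this is $O(4^tn^2/\epsilon^2)$, which improves both the copy bound and the circuit size of [9]. For $g=n^2/\log n$ and constant $\epsilon,\delta$, it recovers the bound of [14]. Theorem 9 gives a matching lower bound. For fixed $t$ and fixed small $\epsilon,\delta$, the answer to the question is therefore
$$\Theta\!\left(\frac{n^3}{g\log n}\right).$$

The algorithm runs the adaptive update of [14] in short phases. After each phase it reads out the stabilizers found, removes them with single-qubit operations, and starts again from the empty circuit.

Most of the work is in the lower bound. A copy is informative only when its measurement basis contains many stabilizers that the learner does not yet know. We show that only a few earlier outcomes can influence whether a basis with a short description has this property, and that this remains true while the learner accumulates stabilizers.

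## 2 Stabilizer Formalism

Logarithms are binary, $n$ is sufficiently large, and $D$ denotes trace distance.

A *stabilizer group*, or simply a *group*, is a commuting group of Hermitian Pauli operators that does not contain $-I$. We write $\dim K$ for its rank, $\dim(H/K)=\dim H-\dim K$ for $K\subseteq H$, and $\Pi_K$ for the projector onto its code space.

For a possibly mixed $m$-qubit state $\sigma$, let $L(\sigma)$ be the group of Pauli operators with expectation $1$. Its rank is the *stabilizer dimension* of $\sigma$, and $m-\dim L(\sigma)$ is the *nullity*. A Pauli operator that anticommutes with an element of $L(\sigma)$ has expectation $0$.

**Lemma 1** ([18, Lemma 4.2]). A $t$-doped stabilizer state has nullity at most $2t$.

A *setting* on $n$ qubits is a set $M=S\cup(-S)$, where $S$ is a group of rank $n$. A Clifford circuit followed by a computational-basis measurement measures a setting. The outcome is a homomorphism $y:M\to\{\pm1\}$ with $y(-I)=-1$. On the maximally mixed state of the code space of $K$, it has probability
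$$p_K(y)=2^{-n}\sum_{P\in K\cap M}y(P)\ \in\ \{0,\ 2^{\dim(K\cap M)-n}\}.\tag{2}$$
Hence for $K\subseteq H$,
$$p_H(y)\le 2^{\dim(H\cap M)-\dim(K\cap M)}\,p_K(y),\tag{3}$$
with equality when $p_H(y)>0$.

The standard form of a stabilizer code [17] lets us decode a known code without two-qubit gates.

**Lemma 2.** Let $K$ be a group of rank $r$ on $m$ qubits. One can compute in polynomial time a Clifford isometry $V_K$ onto its code space and a channel $\mathcal R_K$ from $m$ to $m-r$ qubits with the following properties.

(a) $\mathcal R_K$ consists of Hadamard gates, single-qubit $Z$ measurements and Pauli corrections, and $\mathcal R_K(V_K\phi V_K^\dagger)=\phi$ for all $\phi$.

(b) For each Pauli operator $Q$, the *lift* $\mathcal R_K^\dagger(Q)$ is a Pauli operator commuting with $K$, and $\mathcal R_K^\dagger(Q)V_K=V_KQ$.

(c) If $K$ commutes with $L(\sigma)$, then the nullity of $\mathcal R_K(\sigma)$ is at most that of $\sigma$.

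**Proof.** After Hadamard gates on suitable qubits, the $X$-parts of $K$ span a space of dimension $r$. So there are generators $P_1,\dots,P_r$ and a set $B$ of $r$ qubits on which their $X$-parts form the identity matrix.

Measure $B$ in the computational basis. On outcome $z$, apply $P^z=\prod_iP_i^{z_i}$ and discard $B$. The Kraus operators are $\langle0|_BP^z$. Put $V_K=2^{r/2}\Pi_K|0\rangle_B$. Since $\langle0|_B\Pi_K|0\rangle_B=2^{-r}I$, this is an isometry onto the code space, and $\langle0|_BP^zV_K=2^{-r/2}I$. This proves (a).

The lift of $Q$ is $Z_B^{c}\otimes Q$, where $c_i=1$ exactly when $I\otimes Q$ anticommutes with $P_i$. It commutes with $K$, so it preserves the code space, and (b) follows from (a).

For (c), work modulo phases. The Pauli operators commuting with $K$ form a space of dimension $2m-r$ that contains $L(\sigma)$. The lifts form a subspace of codimension $r$. Thus at least $\dim L(\sigma)-r$ independent stabilizers of $\sigma$ are lifts, and each gives a stabilizer of $\mathcal R_K(\sigma)$. $\square$

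Pauli corrections can be commuted through later Clifford gates and applied to the classical outcomes. Any sequence of these channels, followed by a $g$-gate measurement, is therefore itself a $g$-gate measurement.

## 3 Learning quantum states of high stabilizer dimension

We use the following *update*, due to Bittel et al. [14]. Suppose that the current setting is measured by the circuit $C$. Measure two copies with $C$, and let $x$ be the sum of the two bit strings. If $x=0$, do nothing. Otherwise choose $q$ with $x_q=1$, and append to $C$ a CNOT from $q$ to every other position in the support of $x$. Then append a single-qubit Clifford gate on $q$ that maps $X$ to $\pm Z$ or maps $Y$ to $\pm Z$, each with probability $1/2$.

We repeat their analysis, because we need it for mixed states.

**Lemma 3.** Let $\sigma$ have nullity at most $\nu$, and let $L=L(\sigma)$. An update of $M$ never removes an element from $L\cap M$. If $L\not\subseteq M$, it enlarges $L\cap M$ with probability at least $2^{-\nu-2}$.

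**Proof.** Conjugate by $C$, so that $M$ is diagonal. Let $L_Z=\{z:\pm Z^z\in L\}$, and let $L_X$ be the space of $X$-parts of $L$. The outcome distribution is supported on a coset of $L_Z^\perp$ and is invariant under shifts by $L_X$. Moreover, $L_X$ has codimension at most $\nu$ in $L_Z^\perp$. Hence $x\in L_Z^\perp$ always, and $x\in L_X$ with probability at least $2^{-\nu}$. Given the latter event, $x$ is uniform in $L_X$.

The CNOTs map $X^x$ to $X_q$. Every diagonal stabilizer commutes with $X^x$, so afterwards it acts trivially on $q$ and stays diagonal. If $0\ne x\in L_X$, some stabilizer becomes $X_q$ or $Y_q$ times a diagonal operator on the other qubits. The last gate makes it diagonal with probability $1/2$. $\square$

Each update retains a subgroup of index at most two of the setting. After $\ell$ updates from the computational basis, the $X$-parts of the setting therefore span a space of dimension at most $\ell$. The block elimination of Patel, Markov and Hayes [16] gives a short circuit for such a setting.

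**Lemma 4.** There is a constant $0<c\le1$ with the following property. Let $2n\le g\le n^2/\log n$ and $\ell=\lceil cg\log n/n\rceil$. Every setting on at most $n$ qubits whose $X$-parts span a space of dimension at most $\ell$ can be measured with at most $g$ two-qubit gates. The circuit can be found in polynomial time.

**Proof.** Write a basis of the $X$-parts as the columns of a matrix with one row per qubit. A CNOT adds one row to another. Process the columns in blocks of width at most $w=\lfloor\frac12\log n\rfloor$, using only rows that have not been set aside.

For each nonzero pattern on the current block, keep one row with that pattern and add it to all other rows with that pattern. This takes at most $n$ additions and leaves at most $\sqrt n$ rows nonzero on the block. Gaussian elimination on these rows takes at most $w\sqrt n$ additions. It leaves no more nonzero rows than the block has columns, and we set those rows aside.

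At the end, all $X$-parts are supported on at most $\ell$ qubits. On every other qubit, $Z$ commutes with the setting and hence belongs to it. What remains is a setting on at most $\ell$ qubits. It can be measured with $O(\ell^2/\log(\ell+1))=O(\ell n/\log n)$ gates [15]. The total is
$$(n+w\sqrt n)\lceil\ell/w\rceil+O(\ell n/\log n)\le 1.2n+O(cg),$$
which is at most $g$ for small $c$. $\square$

**Lemma 5.** Let $\sigma$ be a state of nullity at most $\nu$ on at most $n$ qubits. Measure $s$ copies in a setting $M$, and let $K$ be the group of elements of $M$ that give $+1$ every time. Then $L(\sigma)\cap M\subseteq K$. Except with probability $2^{n+1-s}+2^{\nu+1}e^{-\eta s}$, every element of $K$ gives $-1$ on $\sigma$ with probability at most $\eta$.

**Proof.** The inclusion is immediate. An element of $M$ that does not commute with $L(\sigma)$ enters $K$ with probability $2^{-s}$, and there are at most $2^{n+1}$ of these. The other elements form at most $2^{\nu+1}$ cosets of $L(\sigma)\cap M$, and all elements of a coset have the same outcome. A coset that gives $-1$ with probability above $\eta$ enters $K$ with probability at most $e^{-\eta s}$. $\square$

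**Theorem 6.** Let $|\psi\rangle$ be an $n$-qubit state of nullity at most $\nu$. Let $2n\le g\le n^2/\log n$, $0<\epsilon<1$ and $2^{-n}\le\delta\le1/3$. Algorithm 1 is a $g$-gate learner that runs in time $\mathrm{poly}(n,2^\nu,1/\epsilon)$ and uses
$$O\!\left(\frac{2^\nu n^2}{g\log n}\Big(n+\frac{(\nu+1)(\nu+\log(n/\delta))}{\epsilon^2}\Big)\right)$$
copies. With probability at least $1-\delta/2$, its output $V$ is a Clifford isometry from at most $\nu$ qubits, and $D(|\psi\rangle,V|\phi\rangle)\le\epsilon$ for some $|\phi\rangle$.

> **Algorithm 1: Learning a stabilizer code with small circuits**
>
> Take $\ell$ from Lemma 4 and a large constant $C_0$. Put $\eta=\epsilon^2/(2\nu+2)$, $W=\lceil C_02^\nu n/\ell\rceil$ and $s=\lceil C_0(n+(\nu+\log(n/\delta))/\eta)\rceil$.
>
> 1) Let $\mathcal R$ and $V$ be identities. Throughout, $\sigma$ denotes $\mathcal R(|\psi\rangle\langle\psi|)$.
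> 2) While $\sigma$ has more than $\nu$ qubits, and at most $W$ times, run the following phase.
>    - a) Start from the computational basis and perform $\ell$ updates on $\sigma$. Call the resulting setting $M$.
>    - b) Measure $s$ copies of $\sigma$ in $M$, and compute $K$ as in Lemma 5.
>    - c) Replace $\mathcal R$ by $\mathcal R_K\circ\mathcal R$ and $V$ by $VV_K$.
> 3) Return $V$ and $\mathcal R$.

**Proof.** By Lemmas 2 and 4, every measurement can be made with at most $g$ two-qubit gates. Measuring a setting with a different circuit only relabels its outcomes. Since $\ell\le n$, the number of copies, at most $W(2\ell+s)$, obeys the stated bound. All classical work is linear algebra over $\mathbb F_2$.

Except with probability $\delta/4$, the conclusion of Lemma 5 holds in every phase. As long as it holds, each element of $K$ has nonzero expectation and so commutes with $L(\sigma)$. The nullity of $\sigma$ then stays at most $\nu$, by Lemma 2(c).

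Call an update successful if it enlarges $L(\sigma)\cap M$ or if $L(\sigma)\subseteq M$ already. By Lemma 3, each update is successful with conditional probability at least $2^{-\nu-2}$. A phase with $x$ successful updates either removes at least $x$ qubits or ends with at most $\nu$ qubits. By a Chernoff bound, the probability that $W\ell$ such updates include fewer than $n$ successes is at most $2^{-n}/4$. Thus, with probability at least $1-\delta/2$, all phases obey Lemma 5 and at most $\nu$ qubits remain.

It remains to bound the error. By Lemma 2(b), the range of $V$ is the code space of the group generated by the lifts to $n$ qubits of all groups $K$ found. Each of these generators gives $-1$ on $|\psi\rangle$ with probability at most $\eta$, so it commutes with $L(\psi)$.

Modulo signs, these generators and $L(\psi)$ generate a commuting group, which has rank at most $n$. Hence there are at most $\nu$ generators whose outcomes on $|\psi\rangle$ determine the outcomes of all the others. With probability at least $1-\nu\eta$ they all give $+1$. On that event every other generator has a fixed outcome, which must be $+1$ because $1-\nu\eta>\eta$. Therefore $\|VV^\dagger|\psi\rangle\|^2\ge1-\nu\eta\ge1-\epsilon^2$. $\square$

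## 4 Learning $t$-doped stabilizer states

As in [6, 9], we finish with tomography of the remaining qubits.

**Lemma 7** (Guţă, Kahn, Kueng and Tropp [19]). Let $0<\xi\le1$. Measure $O(2^m(m+\log(1/\delta))/\xi^2)$ copies of an $m$-qubit state $\sigma$ in independent, uniformly random stabilizer bases. Let $\hat\sigma$ be the average of $(2^m+1)|v\rangle\langle v|-I$ over the observed basis vectors. Then $\|\hat\sigma-\sigma\|_\infty\le\xi$ with probability at least $1-\delta$.

We can now prove the main theorem.

**Theorem 8.** Let $t=O(\log n)$, $2n\le g\le n^2/\log n$, $0<\epsilon<1$ and $2^{-n}\le\delta\le1/3$. There is a $g$-gate learner that, given copies of an $n$-qubit $t$-doped stabilizer state $|\psi\rangle$, outputs with probability at least $1-\delta$ a description of a state within trace distance $\epsilon$ of $|\psi\rangle$. It runs in time $\mathrm{poly}(n,1/\epsilon)$, and its number of copies is bounded by (1).

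**Proof.** By Lemma 1, we may apply Theorem 6 with $\nu=2t$ and accuracy $\epsilon/6$. By Lemma 2(a) and contractivity of trace distance, the final state $\sigma$ is within $\epsilon/6$ of $|\phi\rangle\langle\phi|$.

Apply Lemma 7 to $\sigma$ with $\xi=\epsilon/6$ and failure probability $\delta/2$. These measurements need $O(\nu^2)\le g$ gates each, and their number is absorbed in (1). We obtain $\|\hat\sigma-|\phi\rangle\langle\phi|\|_\infty\le\epsilon/3$.

Let $|\hat\phi\rangle$ be a top eigenvector of $\hat\sigma$. Its eigenvalue is at least $1-\epsilon/3$, while $\|(I-|\phi\rangle\langle\phi|)\hat\sigma\|_\infty\le\epsilon/3$. So
$$D(|\hat\phi\rangle,|\phi\rangle)\le\frac{\epsilon/3}{1-\epsilon/3}\le\frac\epsilon2 .$$
The output $V|\hat\phi\rangle$ is within $\epsilon/2+\epsilon/6<\epsilon$ of $|\psi\rangle$. $\square$

## 5 A matching lower bound

The lower bound uses only the number of available settings.

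**Theorem 9.** There is a constant $c'>0$ with the following property. Let $k\ge1$, and let $\mathcal D$ be a set of at most $2^{kn}$ settings on $n$ qubits. A learner that measures at most
$$\frac{c'n^2}{k+\log n}$$
copies, each in an adaptively chosen setting from $\mathcal D$, identifies a uniformly random stabilizer state with probability $O(2^{-n})$.

**Corollary 10.** Fix $t\ge0$, $0<\epsilon\le1/3$ and $0<\delta\le1/3$. For every $g\ge0$, a $g$-gate learner for $t$-doped stabilizer states needs $\Omega(n^3/((n+g)\log n))$ copies. For $2n\le g\le n^2/\log n$, the optimal number of copies is $\Theta(n^3/(g\log n))$.

**Proof.** Absorbing single-qubit gates into neighbouring gates shows that $g$-gate circuits measure at most $2^{O(n+g\log n)}$ settings. Distinct stabilizer states are at trace distance at least $1/\sqrt2>2/3$, so learning one to accuracy $1/3$ identifies it. Apply Theorems 8 and 9. $\square$

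The rest of this section proves Theorem 9. The analysis maintains a subgroup of the unknown stabilizer group that we regard as exposed to the learner. A setting is called rich if it contains many unexposed stabilizers, and we show that the learner needs rich settings to succeed.

A fixed setting contains $d$ independent unexposed stabilizers with prior probability about $2^{-d^2/2}$. Lemma 12 says that earlier outcomes increase this weight only at exceptional times, each of which is exponentially unlikely. Since $\mathcal D$ is small, there are too few exceptional times to make up for the prior.

### 5.1 Notation and random extensions

Let $S$ be a uniformly random group of rank $n$. There are at least $2^{n^2/2}$ such groups. Let $A$ be a large absolute constant, and put
$$\kappa=\lceil A(k+\log n)\rceil,\qquad \lambda=\frac n{20},\qquad N=\Big\lfloor\frac{n^2}{A\kappa}\Big\rfloor,\qquad c'=\frac1{8A^2}.$$
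By fixing its coins, we may take the learner to be deterministic.

If $\kappa>n/A$, the learner uses at most $n/4$ copies. It then has at most $2^{n^2/4}$ possible outputs, and the theorem follows. So assume $\kappa\le n/A$. The learner then uses at most $N$ copies, and we may assume that it uses exactly $N$.

Write $T_j=(y_1,\dots,y_j)$ for the first $j$ outcomes. The setting $M_j$ is a function of $T_{j-1}$. For a group $K$, define
$$p_K(T_j)=\prod_{i\le j}p_K(y_i),\qquad f_i(K)=\dim(K\cap M_i),\qquad w_j(K)=\sum_{i\le j}f_i(K).$$
For each fixed $K$, the function $p_K$ is a probability distribution on transcripts.

A group $H\supseteq K$ is *$j$-light over $K$* if

- $f_i(H)-f_i(K)\le\kappa$ for all $i\le j$, and
- $w_j(U)-w_j(K)\le\lambda\dim(U/K)$ for all groups $U$ with $K\subseteq U\subseteq H$.

Every group between $K$ and $H$ is then also $j$-light over $K$.

A *random $M$-extension* of $K$ is a uniformly random group of the form $\langle K,P\rangle$ with $P\in M$ and rank $\dim K+1$.

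**Lemma 11.**

(a) Suppose $H=\langle K,H\cap M\rangle$ and $\dim(H/K)=d$. Then $d$ successive random $M$-extensions of $K$ produce $H$ with probability at least $2^{d(d-1)/2}\Pr[H\subseteq S\mid K\subseteq S]$.

(b) Suppose $K\subseteq H\cap U$ and $\dim(U/K)\le n/100$. Successive random extensions of $H$ that end at rank at most $n/100$ raise $\dim(H\cap U)$ by at least $x$ with probability at most $2^{-nx/4}$.

(c) If $K\subseteq U$ and $\dim K\le n/100$, then $\Pr[U\subseteq S\mid K\subseteq S]\le2^{-n\dim(U/K)/4}$.

**Proof.** Let $m=n-\dim K$. Modulo $K$, the Pauli operators commuting with $K$ are those of $m$ qubits, and the ones coming from $M$ form a setting. So $K$ lies in $2(4^m-1)$ groups of rank $\dim K+1$, of which $2(2^m-1)$ are $M$-extensions. Every $S\supseteq K$ contains $2^m-1$ groups of this rank above $K$. By Clifford symmetry, each is contained in $S$ with conditional probability $1/(2(2^m+1))$.

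Consequently, each complete chain of groups from $K$ to $H$ is followed with probability at least $\Pr[H\subseteq S\mid K\subseteq S]$. There are $\prod_{i=1}^d(2^i-1)\ge2^{d(d-1)/2}$ such chains. This gives (a).

With $u=\dim(U/K)\le m$, the probability in (c) is at most $\prod_{i=0}^{u-1}2^{-(m-i)}\le2^{-mu/2}$. This gives (c).

For (b), an extension raises $\dim(H\cap U)$ by at most one, and does so only if it adjoins an element of $U$. This accounts for at most $2^{n/100}$ of at least $2^{0.99n}$ choices. The probability in question is at most $(n2^{-0.98n})^x$. $\square$

### 5.2 Exceptional times

A *scheme* describes a random group that grows along a transcript. It consists of a *base* group $K$ of rank at most $n/100$, a distribution for a group $H_0\supseteq K$, and integers $e_1,\dots,e_N\ge0$. The group $H_i$ is obtained from $H_{i-1}$ by $e_i$ random $M_i$-extensions. We use two types.

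- **Type I.** $H_0$ is obtained from $K$ by $d\ge0$ random $M^*$-extensions, for a fixed setting $M^*$, and $\dim K+d+\sum_ie_i\le n/100$.
- **Type II.** $H_0$ is a uniformly random group of rank $n$ containing $K$, and all $e_i=0$.

For a fixed transcript, let $q(\mathbf H)$ be the probability that the scheme generates the *path* $\mathbf H=(H_0,\dots,H_j)$. The path is *admissible* for $T_j$ if $H_j$ is $j$-light over $K$, $p_{H_j}(T_j)>0$, and $H_j\cap M_i\subseteq H_i$ for $1\le i\le j$.

A *label* is a chain of groups $K\subseteq U_0\subseteq\dots\subseteq U_N$. Its *size* is $u=\dim(U_N/K)$. For Type I we require $u\le n/100$.

**Lemma 12.** For every scheme and every label, there is a rule that decides from $T_i$ whether time $i$ is *exceptional*, such that the following hold.

(a) Given any $T_{i-1}$, if $y_i$ is drawn from $p_{U_i}$, then time $i$ is exceptional with probability at most $2N^22^{\kappa-n/20}$.

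(b) For every scheme and every $T_j$, one can assign to each admissible path a label with $U_N\subseteq H_j$ so that
$$\sum_{\mathbf H\text{ admissible}}q(\mathbf H)\,p_{H_j}(T_j)\,2^{nu/20-h}\le4\,p_K(T_j).\tag{4}$$
Here $u$ is the size of the assigned label, and $h$ is the sum of $f_i(H_j)-f_i(K)$ over the times $i\le j$ that are exceptional for that label.

**Proof.** Fix a label and put $b_i=2^{-n\dim(U_i/K)/4}$. We maintain a nonnegative measure $\mu$ on paths, and write $|\mu|$ for its total mass. Initially $\mu$ is the law of $H_0$, restricted to the event $H_0\cap U_N=U_0$. At time $i$ we perform three operations.

1. Extend the paths according to the scheme. Keep only those with $H_i\cap U_N=U_i$ and $f_i(H_i)-f_i(U_i)\le\kappa$.
2. While some Pauli operator $P\notin U_i$ has $\mu\{P\in H_i\}>2^{-n/20}b_i$, *list* the first such $P$ in a fixed order, and delete all paths with $P\in H_i$.
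3. Multiply the mass of each path by $p_{H_i}(y_i)/p_{U_i}(y_i)$, with $0/0=0$. If this would raise $|\mu|$ by more than $b_i/N$, omit the multiplication and call time $i$ exceptional.

By Lemma 11(b) and (c), initially $|\mu|\le b_0$, and operation 1 multiplies $|\mu|$ by at most $b_i/b_{i-1}$. So the normalized mass $|\mu|/b_i$ starts at no more than $1$. It increases only in operation 3, by at most $1/N$ each time. Hence $|\mu|\le2b_i$ at time $i$, and at most $2^{n/20+1}$ operators are ever listed.

*Proof of (a).* Operations 1 and 2 depend only on $T_{i-1}$. Write $F=U_i\cap M_i$. By (2), the proposed change of mass is
$$\sum_P\mu\{P\in H_i\}\,y_i(P),$$
where $P$ runs over representatives of the cosets of $F$ in $M_i$ other than $\pm F$. Under $p_{U_i}$, the signs $y_i(P)$ and $y_i(P')$ of distinct cosets are orthogonal unless $P'\in-PF$, in which case they are opposite. The second moment of the change is therefore at most
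$$\sum_P\mu\{P\in H_i\}^2\le2^{-n/20}b_i\cdot2^\kappa|\mu|\le2^{\kappa+1-n/20}b_i^2 .$$
Here we used that each remaining $H_i$ contains at most $2^\kappa$ cosets. Chebyshev's inequality gives (a).

*Proof of (b).* Fix an admissible path. A group $U$ with $K\subseteq U\subseteq H_j$ induces the label $U_i=U\cap H_{\min(i,j)}$. Start with $U=K$. Suppose that the process for the induced label lists an operator $P\in H_i$ at some time $i\le j$. Then $P\notin U$, and we replace $U$ by $\langle U,P\rangle$. Repeat until this no longer happens, and assign the final label to the path.

We count the labels that can arise for the given transcript. A new label is determined by the old label, the listed operator $P$, the first index $i$ at which the two labels differ, and an element of $PU\cap H_i$ modulo $K$. For Type I there are at most $2^{n/20+1}(N+1)2^{n/100}\le2^{n/12}$ choices. For Type II the induced labels are constant chains, so $P$ alone suffices. Thus at most $2^{nu/12}$ labels of size $u$ are assigned.

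The path is never deleted in the process for its own label. Admissibility gives $H_i\cap M_i=H_j\cap M_i$ and $U_i\cap M_i=U\cap M_i$. By (3), the factors omitted at exceptional times have product at most $2^h$. With $\mu$ taken after time $j$, it follows that
$$q(\mathbf H)\,p_{H_j}(T_j)\le2^h\mu(\mathbf H)\,p_U(T_j)\le2^{h+\lambda u}\mu(\mathbf H)\,p_K(T_j).$$
The last step uses (3) and lightness. Each assigned label of size $u$ has $|\mu|\le2\cdot2^{-nu/4}$. The left side of (4) is therefore at most
$$2p_K(T_j)\sum_{u\ge0}2^{nu(1/12+1/20+1/20-1/4)}=2p_K(T_j)\sum_{u\ge0}2^{-nu/15}\le4p_K(T_j).\qquad\square$$

Inequality (4) holds for every scheme and every transcript. We may therefore apply it to a scheme chosen after the transcript is known.

### 5.3 Proof of Theorem 9

**Step 1: the exposed group.** Given $S$ and the transcript, we maintain a group $K\subseteq S$, initially trivial. Call time $j$ *rich* if $f_j(S)-f_j(K)>\kappa$. Put $K^+=\langle K,S\cap M_j\rangle$ at a rich time, and $K^+=K$ otherwise. At a rich time, $\dim(K^+/K)>\kappa$.

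Next, replace $K$ by a group $K'$ that maximizes $w_j(U)-\lambda\dim U$ over $K^+\subseteq U\subseteq S$, breaking ties in a fixed way. We call the passage from $K^+$ to $K'$ a *closure*. Three facts follow.

- $S$ is $j$-light over $K'$. The first condition holds by construction, since $K$ only grows. The second holds by maximality.
- $K'$ is generated by $K^+$ and the groups $K'\cap M_i$ with $i\le j$. Otherwise, the subgroup they generate would have the same $w_j$ and smaller rank.
- All closures together add at most $N\kappa/\lambda\le20n/A$ dimensions. Indeed, the nonnegative quantity $w_j(S)-w_j(K)$ grows by at most $\kappa$ per time step before the closure. A closure that adds $e$ dimensions lowers it by at least $\lambda e$.

Let $\mathcal E$ be the event that the passages from $K$ to $K^+$ add at least $n/300$ dimensions in total.

**Step 2: the learner fails outside $\mathcal E$.** Outside $\mathcal E$, the final $K$ has rank at most $n/100$, and $p_S(T_N)\le2^{N\kappa}p_K(T_N)$ by (3). There are at most $2^{(2n+1)n/100}$ groups of such rank. Sum over transcripts, with $S$ equal to the learner's output, and then over $K$. This gives
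$$\Pr[\text{success and not }\mathcal E]\le2^{-n^2/2}\,2^{n^2/A}\,2^{(2n+1)n/100}\le2^{-n^2/4}.$$
It remains to prove that $\Pr[\mathcal E]=O(2^{-n})$.

**Step 3: describing $\mathcal E$ by schemes.** Summing Lemma 11(a) over $H$, with $K$ trivial, gives $\Pr[\dim(S\cap M)\ge d]\le2^{-d(d-1)/2}$ for each setting $M$. Since $|\mathcal D|\le2^{n^2/A}$, we may discard a $2^{-\Omega(n^2)}$ fraction of the groups $S$ and assume that $\dim(S\cap M)\le n/300$ for all $M\in\mathcal D$.

On $\mathcal E$, let $\tau$ be the first time at which the total in its definition reaches $n/300$. After time $\tau$, the rank of $K$ is at most $2n/300+20n/A\le n/100$.

Let $j_1<\dots<j_r=\tau$ be the times up to $\tau$ at which $K$ changes. Write the change at time $j_a$ as $K_{a-1}\subseteq K_a^+\subseteq K_a$, and put $d_a=\dim(K_a^+/K_{a-1})$. Each $d_a$ is zero or at least $\kappa+1$, so
$$\sum_a\frac{d_a(d_a-1)}2\ge\frac{\kappa n}{600}.\tag{5}$$

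For $a\le r$, define a path $\mathbf H^a$ by
$$H^a_0=K_a^+,\qquad H^a_i=\langle H^a_{i-1},\,K_a\cap M_i\rangle\quad(1\le i\le j_a).$$
It ends at $K_a$, by Step 1. It is a path of the Type I scheme $\Sigma_a$ with base $K_{a-1}$, $d=d_a$, $M^*=M_{j_a}$ and $e_i=\dim(H^a_i/H^a_{i-1})$, where $e_i=0$ for $i>j_a$. If $d_a=0$, this scheme does not depend on $M^*$.

Also put $K_{r+1}=S$ and $j_{r+1}=\tau+1$. Let $\mathbf H^{r+1}$ be the constant path $S$ up to time $\tau$, in the Type II scheme $\Sigma_{r+1}$ with base $K_r$.

By Step 1, $S$ is $(j_a-1)$-light over $K_{a-1}$. Hence the part of $\mathbf H^a$ up to time $j_a-1$ is admissible. Let $u_a$ and $h_a$ be the numbers that Lemma 12(b) assigns to it.

Applying Lemma 11(a) to every stage of these paths, and using (5), gives
$$\Pr[S]=\prod_{a=1}^{r+1}\Pr[K_a\subseteq S\mid K_{a-1}\subseteq S]\le2^{-\kappa n/600}\prod_{a=1}^{r+1}q(\mathbf H^a).\tag{6}$$
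The probabilities on the left are prior probabilities, evaluated at the given groups.

The *shape* is the list of all the integers $j_a$, $d_a$ and $e_i$. Each of the at most $n/100$ added dimensions is described by a pair $(j_a,i)$ with $0\le i\le N$. So there are at most $(N+1)^{n/50}\le2^{n\log n}$ shapes.

**Step 4: there are few exceptional times.** Fix $S$. The list $(\Sigma_1,\dots,\Sigma_{r+1})$ is determined by the shape, the settings at the at most $n/\kappa$ rich times, and at most $20n/A$ elements of $S$ that generate the closures. Over all transcripts, the number of possible lists is therefore at most
$$2^{n\log n}\cdot2^{kn\cdot n/\kappa}\cdot2^{20n^2/A}\le2^{22n^2/A}.\tag{7}$$
This is the essential use of the size of $\mathcal D$.

Fix one such list. For each of its schemes fix a label consisting of subgroups of $S$, and let $u$ be the total size of these labels. They are specified by $u$ triples, each consisting of a scheme, a time and an element of $S$. So there are at most $4^{nu}$ choices with total size $u$.

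Call time $i$ *marked* if, for one of these schemes and its label, $i$ is exceptional and $f_i(S)-f_i(U_i)\le\kappa$. The second condition is determined by $T_{i-1}$, and it implies $p_S\le2^\kappa p_{U_i}$ at time $i$. Run the learner on the state stabilized by $S$. By Lemma 12(a), given the past, each time is marked with probability at most
$$n\cdot2N^22^{2\kappa-n/20}\le2^{-n/40}/N .$$
Thus at least $x$ times are marked with probability at most $2^{-nx/40}$.

Take $x=40(22n/A+3u+1)$, and apply a union bound over lists, labels and $u$. Except with probability $O(2^{-n})$, every choice has at most $900n/A+120u$ marked times. Call this event $\mathcal G$.

On $\mathcal E\cap\mathcal G$, apply the bound to the schemes and assigned labels of Step 3. Every time that contributes to some $h_a$ is marked, because $S$ is $(j_a-1)$-light over $K_{a-1}$. For the same reason, a time $i$ contributes at most
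$$\sum_{a:\,j_a>i}\big(f_i(K_a)-f_i(K_{a-1})\big)\le\kappa$$
to $\sum_ah_a$, since this sum telescopes. As $120\kappa\le n/20$, we conclude that
$$\sum_ah_a\le\frac{900\kappa n}{A}+\frac n{20}\sum_au_a .\tag{8}$$

**Step 5: summation.** Fix a shape. By (6) and (8), the probability that $\mathcal E\cap\mathcal G$ occurs with this shape is at most
$$2^{900\kappa n/A-\kappa n/600}\sum_{T_\tau}\ \sum_{\mathbf H^1,\dots,\mathbf H^{r+1}}p_{K_{r+1}}(T_\tau)\prod_{a=1}^{r+1}q(\mathbf H^a)\,2^{nu_a/20-h_a}.\tag{9}$$
In (9), $K_a$ denotes the last group of $\mathbf H^a$. We have enlarged the sum to all paths that are admissible up to time $j_a-1$ and satisfy $K_a\cap M_i\subseteq H_i^a$ for $1\le i<j_a$. These conditions, the scheme $\Sigma_a$ and the $a$-th factor depend on the transcript only through $T_{j_a-1}$.

We evaluate the sum from the last path to the first. By (4), summing over $\mathbf H^{r+1}$ leaves at most $4p_{K_r}(T_\tau)$ times the first $r$ factors.

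In general, suppose that we are left with $p_{K_a}(T_{j_{a+1}-1})$ times the first $a$ factors. Summing over the outcomes from time $j_a$ onward replaces it by
$$p_{K_a}(T_{j_a-1})=p_{H^a_{j_a-1}}(T_{j_a-1}).$$
The transition probabilities to the last group of $\mathbf H^a$ sum to at most $1$. By (4), summing over the rest of $\mathbf H^a$ then leaves at most $4p_{K_{a-1}}(T_{j_a-1})$ times the first $a-1$ factors.

Finally, $p_{K_0}$ sums to $1$. Hence the double sum in (9) is at most $4^{r+1}\le4^n$. Summing over shapes,
$$\Pr[\mathcal E\cap\mathcal G]\le2^{\,n\log n+2n+900\kappa n/A-\kappa n/600}.$$
Since $\kappa\ge A\log n$, this is at most $2^{-n}$ when $A$ is large. Together with Steps 2–4, this proves Theorem 9. $\square$

## 6 Discussion

For fixed $t$ and accuracy, and $2n\le g\le n^2/\log n$, the optimal number of copies times the gate budget is $\Theta(n^3/\log n)$. A learner with $O(n)$ copies therefore needs $\Omega(n^2/\log n)$ gates on some copy, as many as a general Clifford circuit. Clifford measurements of depth $\Delta\ge1$ need $\Omega(n^2/(\Delta\log n))$ copies, however they are chosen. In the other direction, $2n$ gates per copy already give $O(n^2/\log n)$ copies, which no nonadaptive single-copy algorithm can achieve. By comparison, two-copy Bell sampling learns a stabilizer state from $O(n)$ copies with $O(n)$ gates per measurement [4].

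Our optimality statement has limits. It concerns $n$ and $g$, and we do not claim that the dependence of (1) on $t$ or $\epsilon$ is optimal. The lower bound covers stabilizer bases chosen before the copy is measured. It does not cover non-Clifford measurement circuits or feed-forward within a copy, and it would be interesting to know whether either changes the tradeoff.

The closest earlier algorithm is that of Bittel et al. [14]. The update and Lemma 3 are theirs, and the reduction to tomography on few qubits comes from [6, 9, 10]. Our additions to the algorithm are the restarts, their combination with decoding that uses no two-qubit gates, and the compilation of the intermediate settings. A different tradeoff, between copies and quantum memory, is studied in [25].

Among lower bounds, Lowe and Nayak [20] used a union bound over a finite set of settings to control adaptivity in general tomography. For graph states, one can bound the information in a copy by the largest overlap with a measurement vector [23, 24]. In our problem this gives only about $n^2/\sqrt{g}$ copies, up to logarithms, because bases containing many stabilizers do exist. Theorem 9 shows that a learner cannot find them in time. Two devices in its proof have classical precedents. The deletion in Lemma 12 resembles Raz's truncation of significant values [21], and the closures resemble density-restoring decompositions [22].

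## References

[1] J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. IEEE Trans. Inf. Theory 63 (2017).

[2] R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.

[3] S. Aaronson, D. Gottesman. Identifying stabilizer states. Talk, Perimeter Institute (2008).

[4] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

[5] C.-Y. Lai, H.-C. Cheng. Learning quantum circuits of some $T$ gates. IEEE Trans. Inf. Theory 68 (2022).

[6] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. Quantum 9, 1907 (2025).

[7] L. Leone, S. F. E. Oliviero, A. Hamma. Learning $t$-doped stabilizer states. Quantum 8, 1361 (2024).

[8] D. Hangleiter, M. J. Gullans. Bell sampling from quantum circuits. Phys. Rev. Lett. 133, 020601 (2024).

[9] N.-H. Chia, C.-Y. Lai, H.-H. Lin. Efficient learning of $t$-doped stabilizer states with single-copy measurements. Quantum 8, 1250 (2024).

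[10] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates II: single-copy measurements. arXiv:2308.07175.

[11] S. Arunachalam, S. Bravyi, A. Dutt, T. J. Yoder. Optimal algorithms for learning quantum phase states. TQC 2023.

[12] G. Cho, D. Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099.

[13] G. Cho, C. Oh, D. Kim. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.

[14] L. Bittel, J. Eisert, W. Gong, A. A. Mele, L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031.

[15] S. Aaronson, D. Gottesman. Improved simulation of stabilizer circuits. Phys. Rev. A 70, 052328 (2004).

[16] K. N. Patel, I. L. Markov, J. P. Hayes. Optimal synthesis of linear reversible circuits. Quantum Inf. Comput. 8 (2008).

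[17] D. Gottesman. Stabilizer codes and quantum error correction. PhD thesis, Caltech (1997).

[18] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Improved stabilizer estimation via Bell difference sampling. STOC 2024.

[19] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. J. Phys. A 53, 204001 (2020).

[20] A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.

[21] R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.

[22] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[23] S. Ghosh, D. Hangleiter, J. Helsen. Random regular graph states are complex at almost any depth. arXiv:2412.07058.

[24] M. De Francesco. Learning sparse graph states with local Pauli measurements: tight nonadaptive bounds and an adaptive separation. arXiv:2611.16456.

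[25] S. Arunachalam, L. Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.
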